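# On the Exact Power Envelope of Multivariate Rank Tests and the Optimality of the Hamiltonian Path Run Test in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multivariate rank test orders the pooled sample without looking at the sample labels, and then applies a fixed rule to the resulting sequence of labels. In this article, we find the exact limit of the largest power that any ordering and any rule can achieve when the dimension $d$ and the pooled sample size $N$ both grow. First, we associate a nonparametric family of shrinking alternatives with each smooth generalized distance. When $d\gg N\log N$, the run test along the shortest Hamiltonian path is asymptotically most powerful against these alternatives among all rank tests and all permutation tests based on spanning trees. Next, for normal location alternatives, we obtain the maximin power envelope whenever $d\gg\log N$. It is given by an explicit variational formula derived from the Marchenko–Pastur law. The run test attains this envelope if and only if $d/N\to\infty$, and its efficiency at $d=N$ is exactly $1/2$.

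## 1 Introduction

Let $X_1,\ldots,X_n$ and $Y_1,\ldots,Y_n$ be independent random samples from $d$-dimensional distributions $F$ and $G$, and consider the hypothesis $H_0:F=G$. For $d=1$, one gets a distribution-free test by sorting the $N=2n$ observations and examining the sequence of their labels. For $d>1$, there is no canonical order, and several substitutes are in use. Rosenbaum (2005) paired the observations by an optimal matching. Biswas et al. (2014) arranged them along the shortest Hamiltonian path (SHP) and counted runs. Hallin et al. (2021) and Deb and Sen (2023) defined ranks by optimal transport to a fixed grid. Closely related permutation tests use the minimum spanning tree (Friedman and Rafsky, 1979) or nearest neighbors (Schilling, 1986).

For fixed $d$, transport ranks can be fully efficient (Deb et al., 2021), whereas the standard tests on sparse graphs have zero Pitman efficiency (Bhattacharya, 2019). In the high dimension, low sample size (HDLSS) regime, Biswas et al. (2014) proved the consistency of the SHP run test, and Sarkar et al. (2020) extended it to generalized distances. Banerjee and Ghosh (2022) studied ball divergence tests under shrinking alternatives when $n$ and $d$ grow together. They pointed out that the behavior of the run test and other graph-based tests was unknown in that setting.

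Since then, Chen (2026) has derived the local power of a nearest neighbor test for $d$ proportional to $\log N$. Ghosh et al. (2026) showed that the high dimensional power of transport rank tests depends strongly on the grid and the cost. For change-point problems, a recent preprint (arXiv:2612.23958) gives a power envelope for functionals of the run process along one path. These works evaluate particular statistics. They do not determine the best way to order high dimensional data, or the best statistic to compute from the ordered labels.

In this article, we solve both optimization problems together. When the dimension is much larger than the sample size, the solution is to take the shortest Hamiltonian path and count runs. This holds for non-normal data and for differences in shape as well as in location. For normal location alternatives, we find the exact envelope for every limit of $d/N$, and so we locate the point at which the run test ceases to be optimal.

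Section 2 defines the class of tests. Section 3 treats generalized distances and nonparametric alternatives, and Section 4 treats normal location alternatives. Section 5 discusses the scope of the results. The proofs are in the Appendix.

## 2 Rank tests and tests of bounded description length

List the pooled observations in a uniformly random order as the rows $U_1,\ldots,U_N$ of a matrix $U$. Put $\varepsilon_i=1$ if $U_i$ belongs to the first sample and $\varepsilon_i=-1$ otherwise. Then $\varepsilon$ is uniform on
$$\Omega=\Big\{\varepsilon\in\{-1,1\}^N:\ \sum_i\varepsilon_i=0\Big\},$$
and under $H_0$ it is independent of $U$. Fix $\alpha\in(0,1)$. A *template* is a function from $\Omega$ to $[0,1]$ whose average is at most $\alpha$.

A test has *description length* $H$ if it works as follows.

- A list of at most $e^H$ templates is fixed in advance.
- One template $\omega$ is selected from the list. The selection can use $U$ and external randomization in any manner, but not $\varepsilon$.
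- $H_0$ is rejected with probability $\omega(\varepsilon)$.

Every such test has level $\alpha$. A *rank test* is the case where the list is obtained by permuting the arguments of a single template. Selecting a template then amounts to ordering the pooled sample, and the test is exactly distribution-free.

The SHP run test, the cross-match test and all tests based on pooled transport ranks are rank tests. They have description length $N\log N$. So does every permutation test whose statistic depends only on the labels and on an unweighted spanning tree or first nearest neighbor graph of the pooled sample. The definition is in the spirit of testing from compressed data (Ahlswede and Csiszár, 1986).

We write $\pi(F,G)$ for the power of a test, $\Phi$ for the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$. Limits are taken as $n\to\infty$.

## 3 Behavior of rank tests when the dimension far exceeds the sample size

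### 3.1 Shrinking alternatives associated with a generalized distance

Following Sarkar and Ghosh (2018), consider distances of the form
$$\rho(x,x')=h\Big\{\frac1d\sum_{q=1}^d\psi(x^{(q)},x'^{(q)})\Big\}.$$
Let $P$ be a fixed distribution on $\mathbb R$. We make the following assumptions.

- **(A1)** $\psi(x,x')=\|\phi(x)-\phi(x')\|^2$ for a measurable map $\phi$ from $\mathbb R$ into a separable Hilbert space.
- **(A2)** $P$ is the law of $T(Z)$, where $Z$ is standard normal and $\phi\circ T$ is Lipschitz and non-constant.
- **(A3)** $h$ is increasing and has a positive derivative at $\iint\psi\,dP\,dP$.

We center $\phi$ under $P$ and put $\sigma^2=\iint\langle\phi(x),\phi(x')\rangle^2\,dP(x)\,dP(x')>0$.

With $t=(x-x')^2$, the choices $\psi=t$, $1-e^{-t/2}$ and $\log(1+t)$ satisfy (A1) by Schoenberg's theorem. They satisfy (A2) whenever $T$ is Lipschitz and non-constant, for instance when $P$ is normal or uniform. Heavy tails are covered if $\psi$ is applied after a suitable transformation, such as $\arctan$ for the Cauchy distribution.

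For functions $\xi_1,\ldots,\xi_d$, define $F=\prod_qF_q$ and $G=\prod_qG_q$ by
$$dF_q=\frac{e^{\xi_q}\,dP}{\int e^{\xi_q}\,dP},\qquad dG_q=\frac{e^{-\xi_q}\,dP}{\int e^{-\xi_q}\,dP}.$$
Let $\mathcal G_\tau$ be the law of the centered Gaussian process with covariance $\tau\langle\phi(x),\phi(x')\rangle$. Its increments have variance $\tau\psi(x,x')$. We draw the $\xi_q$ independently from
$$c_\tau^{-1}\,w(\xi)\,\mathcal G_\tau(d\xi),\qquad w(\xi)=\Big(\int e^{\xi}dP\int e^{-\xi}dP\Big)^n,$$
where $c_\tau$ is the normalizing constant. Let $\Pi$ denote the resulting law of $(F,G)$.

The factor $w$ makes this prior conjugate. We shall always have $N\tau\to0$. Since $w\ge1$ and $c_\tau=1+O(N\tau)$, the law of each $\xi_q$ is then within $O(N\tau)$ of $\mathcal G_\tau$ in total variation.

For normal $P$ and $\psi=t$, these are location alternatives. For $\psi=1-e^{-t/2}$, each marginal density is multiplied by its own random smooth function, so that its location, scale and shape all change. Averaging over $\Pi$ loses very little information about the power function.

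**Lemma 3.1.** *Under (A1) and (A2), if $N\tau\to0$, the power $\pi(F,G)$ of any test has variance $O(N\tau)$ under $\Pi$.*

### 3.2 The power envelope and the run test

**Theorem 3.1.** *Assume (A1) and (A2). Suppose that $H/N\to\infty$, $d/H\to\infty$ and $\tau\sigma\sqrt{2dH}\to\theta\in[0,\infty)$. Then, for every sequence of tests of description length $H$ and every $\delta>0$,*
$$\Pi\{\pi(F,G)>\Phi(\theta-z_\alpha)+\delta\}\to0.$$

The tests in this theorem may depend on $P$, $\psi$ and $\tau$. The SHP run test needs only the distance. It finds the Hamiltonian path of least total $\rho$-length through the pooled sample, and it rejects $H_0$ when the labels along the path form few runs.

**Theorem 3.2.** *Assume (A1)–(A3). Suppose that $d/(N\log N)\to\infty$ and $\tau\sigma\sqrt{2dN\log N}\to\theta\in[0,\infty)$. Then the power of the level $\alpha$ SHP run test based on $\rho$ converges to $\Phi(\theta-z_\alpha)$ in $\Pi$-probability.*

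So no rank test, and no test based on a spanning tree, can exceed the power of the run test by a fixed amount on a set of alternatives of non-vanishing probability.

**Remark 1.** There are at most $N^{N/2}$ perfect matchings. In the setting of Theorem 3.2, the limiting power of any test based on a perfect matching is therefore at most $\Phi(\theta/\sqrt2-z_\alpha)$, however the matching and the statistic are chosen.

**Remark 2.** The exact shortest path is not needed. The proof applies to any path, chosen without the labels, whose length is within $o_P(N\sqrt{(\log N)/d})$ of the minimum.

## 4 Behavior of rank tests for an arbitrary ratio of dimension to sample size

### 4.1 The power envelope for normal location alternatives

Now let $F=\mathcal N_d(\mu,I)$ and $G=\mathcal N_d(-\mu,I)$, where $\|\mu\|=r$ and the direction of $\mu$ is unknown. For $0\le y<\infty$, define
$$I_y(u)=\begin{cases}u-y\log(1+u/y),&0<u\le\sqrt y,\\[4pt] I_y(\sqrt y)+\log\dfrac{1+\sqrt y}{1+2\sqrt y-u},&\sqrt y<u<1+2\sqrt y,\end{cases}$$
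with $I_0(0)=0$, and put
$$\kappa(y)=\sup_{0<u<1+2\sqrt y}\frac{u^2}{I_y(u)}.$$

**Theorem 4.1.** *Suppose that $d/\log N\to\infty$ and $d/N\to y\in[0,\infty]$. Put*
$$\theta_n=\frac{r^2}{d}\sqrt{\kappa(y)N^2\log N}\quad\text{if }y<\infty,\qquad\theta_n=\frac{r^2}{d}\sqrt{2dN\log N}\quad\text{if }y=\infty.$$
*If $\theta_n\to\theta\in[0,\infty)$, then*
$$\sup_{\text{rank tests}}\ \inf_{\|\mu\|=r}\pi(F,G)\ \to\ \Phi(\theta-z_\alpha).$$
*The limit is unchanged if the supremum is taken over all tests of description length $N\log N$.*

For finite $y$, the tests that approach this envelope are very different from the run test. They attach to each observation a score vector with a number of coordinates proportional to $\log N$, and they compare the mean scores of the two samples. The scores are assigned so as to align with the upper part of the spectrum of $UU^\top$.

### 4.2 Efficiency of the run test

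Put $e(y)=2y/\kappa(y)$ for $y<\infty$, and $e(\infty)=1$.

**Theorem 4.2.** *Under the conditions of Theorem 4.1, the power of the SHP run test based on the Euclidean distance converges to $\Phi(\theta\sqrt{e(y)}-z_\alpha)$, uniformly on $\|\mu\|=r$. Moreover, $e(y)<1$ for every finite $y$, and $e(1)=1/2$.*

Thus, for $\theta>0$, the run test is asymptotically maximin among rank tests if and only if $d/N\to\infty$. The following values are computed from the formula for $\kappa$.

| $y=\lim d/N$ | 0 | 1/4 | 1 | 4 | 100 | $\infty$ |
|---|---|---|---|---|---|---|
| $e(y)$ | 0 | 0.29 | 0.50 | 0.69 | 0.93 | 1 |

**Remark 3.** Proposition 4.1 of Banerjee and Ghosh (2022) takes $r^2=d^{1-2\beta}$ and $n\asymp d^\gamma$. It states that the ball divergence test is consistent for $\gamma>\min\{4\beta-1,2\beta\}$. Below this curve, $\theta_n\to0$. So no rotation invariant test of description length $N\log N$ has non-trivial power there.

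## 5 Concluding remarks

The run test has zero Pitman efficiency in fixed dimension, but it becomes the best rank test when the dimension is large. The two halves of this statement have a common source. There are about $e^{N\log N}$ Hamiltonian paths, and the shortest one extracts as much signal as any choice among that many templates can.

Our results have some limitations. They assume equal sample sizes. Section 3 concerns the specific family $\Pi$, and (A2) excludes the $\ell_1$ distance. The optimal tests for finite $y$ are only shown to exist, and we do not give a fast algorithm for them. Finally, the envelopes do not apply to tests that use some of the labels to construct the ordering, as in sample splitting, or to permutation tests that use the whole distance matrix.

## References

Ahlswede, R. and Csiszár, I. (1986). Hypothesis testing with communication constraints. *IEEE Trans. Inform. Theory*, 32.

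Bai, Z. and Silverstein, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*. Springer.

Banerjee, B. and Ghosh, A. K. (2022). On high dimensional behaviour of some two-sample tests based on ball divergence. arXiv:2212.08566.

Bauerschmidt, R. and Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.*, 276.

Bauerschmidt, R., Bodineau, T. and Dagallier, B. (2023). Kawasaki dynamics beyond the uniqueness threshold. arXiv preprint.

Bhattacharya, B. B. (2019). A general asymptotic framework for distribution-free graph-based two-sample tests. *J. R. Stat. Soc. B*, 81.

Biswas, M., Mukhopadhyay, M. and Ghosh, A. K. (2014). A distribution-free two-sample run test applicable to high-dimensional data. *Biometrika*, 101.

*Change-point detection with the shortest Hamiltonian path: exact inference and optimal localisation in any dimension* (2026). arXiv:2612.23958.

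Chen, H. (2026). Dimension changes the scale-signal channel in nearest-neighbor two-sample testing. arXiv:2610.41271.

Cuff, P. (2013). Distributed channel synthesis. *IEEE Trans. Inform. Theory*, 59.

Darroch, J. N. (1964). On the distribution of the number of successes in independent trials. *Ann. Math. Statist.*, 35.

Deb, N., Bhattacharya, B. B. and Sen, B. (2021). Pitman efficiency lower bounds for multivariate distribution-free tests based on optimal transport. arXiv:2104.01986.

Deb, N. and Sen, B. (2023). Multivariate rank-based distribution-free nonparametric testing using measure transportation. *J. Amer. Statist. Assoc.*, 118.

Friedman, J. H. and Rafsky, L. C. (1979). Multivariate generalizations of the Wald–Wolfowitz and Smirnov two-sample tests. *Ann. Statist.*, 7.

Frieze, A. (1990). On the independence number of random graphs. *Discrete Math.*, 81.

Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica*, 19.

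Ghosh, A., Sherkar, V., Banerjee, B. and Ghosh, A. K. (2026). High-dimensional two-sample testing: from optimal transport to optimal derangements. arXiv:2610.38519.

Guionnet, A. and Maïda, M. (2005). A Fourier view on the R-transform and related asymptotics of spherical integrals. *J. Funct. Anal.*, 222.

Hallin, M., del Barrio, E., Cuesta-Albertos, J. and Matrán, C. (2021). Distribution and quantile functions, ranks and signs in dimension $d$: a measure transportation approach. *Ann. Statist.*, 49.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society.

Rosenbaum, P. R. (2005). An exact distribution-free test comparing two multivariate distributions based on adjacency. *J. R. Stat. Soc. B*, 67.

Sarkar, S., Biswas, R. and Ghosh, A. K. (2020). On some graph-based two-sample tests for high dimension, low sample size data. *Machine Learning*, 109.

Sarkar, S. and Ghosh, A. K. (2018). On some high-dimensional two-sample tests based on averages of inter-point distances. *Stat*, 7.

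Schilling, M. F. (1986). Multivariate two-sample tests based on nearest neighbors. *J. Amer. Statist. Assoc.*, 81.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 6.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.*, 28.

Zamir, R., Kochman, Y. and Erez, U. (2008). Achieving the Gaussian rate-distortion function by prediction. *IEEE Trans. Inform. Theory*, 54.

## Appendix: Proofs and auxiliary results

Positive constants $C$ and $c$ do not depend on $n$. For matrices, $|A|$ is the Frobenius norm, $\|A\|$ is the operator norm, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $A^\circ$ is $A$ with its diagonal set to zero. Let $\mathbb H$ be the space of symmetric $N\times N$ matrices with zero diagonal.

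For $A\in\mathbb H$, put $q_A(\varepsilon)=\varepsilon^\top A\varepsilon/2$. Let $\Lambda(A)$ be the logarithm of the average of $e^{q_A}$ over $\Omega$. Then $g_A=e^{q_A-\Lambda(A)}$ is a density with respect to the uniform law on $\Omega$. Moments under $g_A$ are denoted by $\mathsf E_A$, $\mathsf{Var}_A$ and $\mathsf{Cov}_A$.

We use Gaussian concentration repeatedly (Ledoux, 2001). If $f$ is an $a$-Lipschitz function of a standard normal vector, then $\mathbb Ee^{t(f-\mathbb Ef)}\le e^{t^2a^2/2}$. In particular,
$$\mathbb P(f\ge x)\ge e^{-s}\quad\text{implies}\quad\mathbb Ef\ge x-a\sqrt{2s}.\tag{1}$$
The use of (1) to upgrade an exponentially small probability goes back to Frieze (1990).

### Quadratic forms in the labels

**Lemma A.1.** *If $J,A\in\mathbb H$ and $\|J\|\le\beta\le1/20$, then*
$$\big|\mathsf{Var}_J(q_A)-|A|^2/2\big|\le C(\beta^{1/2}+N^{-1/2})|A|^2+C\|A\|^2.$$

**Proof.** We use the Gaussian decomposition of Bauerschmidt and Bodineau (2019), which Bauerschmidt et al. (2023) applied to spins with a fixed sum. Put $M=(J+\beta I)^{1/2}$, so that $\|M\|^2\le2\beta$. Draw $\varepsilon$ from $g_J$, and let $x=M\varepsilon+\gamma$ with $\gamma$ an independent standard normal vector. The joint density is proportional to $\exp(-|x|^2/2+\langle Mx,\varepsilon\rangle)$.

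Given $x$, therefore, $\varepsilon$ is distributed as independent signs $\zeta_i$ with means $m_i=\tanh\{(Mx)_i+t\}$, conditioned on $\sum\zeta_i=0$. Here $t$ is arbitrary, and we choose it so that $\sum m_i=0$. Put $v_i=1-m_i^2$.

*Step 1: the law of $x$.* Given $x$, distinct labels are negatively correlated, by Newton's inequalities. The rows of their covariance matrix sum to zero, so this matrix is at most $2I$. Hence the negative log density of $x$ has Hessian at least $(1-4\beta)I$, which gives the Poincaré inequality $\operatorname{Var}f(x)\le2\mathbb E|\nabla f|^2$.

The gradient of $\mathbb E(q_A\mid x)$ is $M\operatorname{Cov}(\varepsilon,q_A\mid x)$. Its squared norm is at most $4\beta\operatorname{Var}(q_A\mid x)$. Thus
$$\mathsf{Var}_J(q_A)=\{1+O(\beta)\}\,\mathbb E\operatorname{Var}(q_A\mid x).$$

The Jacobian of $m$ with respect to $Mx$ is $\operatorname{diag}(v)-vv^\top/\sum v_i$, which has norm at most one. Also, $m$ is odd in $x$, and $x$ is symmetric. It follows that $\mathbb Emm^\top\preceq4\beta I$ and $|m|\le2\beta\sqrt N+\sqrt{2\beta}\,|\gamma|$. In particular, $|m|^2\le N/2$ outside an event of probability $e^{-cN}$. That event contributes $O(\|A\|^2)$ to the quantities below.

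*Step 2: the conditional variance.* Suppose that $|m|^2\le N/2$, and put $\eta=\zeta-m$. A sum of independent Bernoulli variables with integer mean has its mode at the mean (Darroch, 1964). By Chebyshev's inequality, $\mathbb P(\sum\zeta_i=0)\ge cN^{-1/2}$. For any function $f$,
$$\mathbb E\Big\{f(\eta);\ \sum\zeta_j=0\Big\}=\frac1\pi\int_{-\pi/2}^{\pi/2}\mathbb E\big\{f(\eta)e^{\mathrm is\sum\zeta_j}\big\}\,ds.$$

The characteristic functions $\chi_j$ of the signs satisfy $|\chi_j(s)|^2=1-v_j\sin^2s$. Hence $|\prod_j\chi_j(s)|\le e^{-cNs^2}$. For monomials of degree at most four, the range $|s|>\pi/4$ contributes $O(e^{-cN})$.

For $|s|\le\pi/4$, take expectations with the complex weights $e^{\mathrm is\zeta_j}/\chi_j(s)$. Then $\eta_j$ has mean $a_j=O(s)$ and variance $\tilde v_j=v_j+O(s)$. The first two moments of $q_A(\eta)$ are
$$q_A(a)\qquad\text{and}\qquad q_A(a)^2+\sum_j(Aa)_j^2\tilde v_j+\sum_{i<j}A_{ij}^2\tilde v_i\tilde v_j.$$
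Since $|a|^2\le CNs^2$, integration gives
$$\operatorname{Var}\{q_A(\varepsilon-m)\mid x\}=\sum_{i<j}A_{ij}^2v_iv_j+O\big(\|A\|^2+N^{-1/2}|A|^2\big).$$

Finally, $q_A(\varepsilon)=q_A(m)+\langle Am,\varepsilon-m\rangle+q_A(\varepsilon-m)$. The middle term has expected conditional variance at most $2\mathbb E|Am|^2\le8\beta|A|^2$, and $\mathbb E(1-v_iv_j)\le8\beta$. The Cauchy–Schwarz inequality now gives the result. ∎

Suppose that $\|J\|\to0$, $\|A\|\to0$ and $|A|=O(1)$. Lemma A.1 gives, uniformly in $B\in\mathbb H$,
$$\mathsf{Var}_J(q_B)\le C|B|^2,\qquad\mathsf{Cov}_J(q_A,q_B)=\langle A,B\rangle/2+o(|B|).\tag{2}$$
For the second relation, apply the lemma to $A\pm tB/|B|$ with $t\to0$ slowly. Moreover, the second derivative of $\Lambda(J+tA)$ in $t$ is $\mathsf{Var}_{J+tA}(q_A)$. So, for each fixed $t$,
$$\log\mathsf E_J\exp\{t(q_A-\mathsf E_Jq_A)\}=t^2|A|^2/4+o(1).\tag{3}$$
Thus $q_A$ is asymptotically normal with variance $|A|^2/2$. We also note that $|\mathsf E_0q_B|\le\|B\|$.

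### Reduction to a large deviation problem

Let $\mathbb P_0$ be the law under which $U_i^{(q)}=T(Z_{iq})$ for a standard normal matrix $Z$. Define
$$K_{ij}=\sum_q\langle\phi(U_i^{(q)}),\phi(U_j^{(q)})\rangle,\qquad W=\frac{K-\mathbb E_0K}{\sigma\sqrt d},\qquad J=\tau K^\circ.$$
Let $\mathbb P_1$ be the law of the data averaged over $\Pi$. The factor $w$ cancels the normalizing constants of $F_q$ and $G_q$. So the likelihood ratio of $\mathbb P_1$ to $\mathbb P_0$ is
$$L(\varepsilon,U)=c_\tau^{-d}\exp(\tau\varepsilon^\top K\varepsilon/2).$$
Hence, under $\mathbb P_1$, the conditional density of $\varepsilon$ given $U$ is exactly $g_J$. The *average power* of a test is its rejection probability under $\mathbb P_1$.

By (A2) and Gaussian concentration, for every unit vector $a\in\mathbb R^N$,
$$\mathbb E_0\exp\Big\{c\Big\|\sum_ia_i\phi(U_i^{(1)})\Big\|^2\Big\}\le2.\tag{4}$$
In particular, $c_\tau=1+O(N\tau)$.

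**Proof of Lemma 3.1.** Fix the labels. Let $p_\xi$ be the density of one column of $U$ given $\xi$, relative to $\mathbb P_0$, and let $\bar p$ be its prior average. Since $w\ge1$ and $\bar p\ge1/c_\tau$, (4) gives
$$\mathbb E_\Pi\mathbb E_0(p_\xi^2/\bar p)\le\mathbb E_0\exp\Big\{2\tau\Big\|\sum_i\varepsilon_i\phi(U_i^{(1)})\Big\|^2\Big\}=1+O(N\tau).$$
The left side minus one bounds the squared maximal correlation between $\xi$ and that column. The maximal correlation for a collection of independent pairs is the largest of the individual maximal correlations (Witsenhausen, 1975). So the conditional rejection probability given $\xi_1,\ldots,\xi_d$ has variance $O(N\tau)$. ∎

By (4), Bernstein's inequality and a net of the unit sphere, there is a constant $C_0\ge1$ such that
$$\mathcal E=\{\|K-\mathbb E_0K\|\le C_0(N+\sqrt{Nd})\}$$
satisfies $\mathbb P_0(\mathcal E^c)\le2e^{-N}$. Put
$$\beta=2C_0\tau(N+\sqrt{Nd}),\qquad\ell=\beta/\sqrt N,\qquad\mathcal K=\{A\in\mathbb H:\|A\|\le\beta\}.$$
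In each of our theorems,
$$\beta\to0\qquad\text{and}\qquad\ell^2H=O(1),\tag{5}$$
where $H=N\log N$ except in Theorem 3.1. We assume (5) from now on.

On $\mathcal E$, we have $J\in\mathcal K$ and $\|K\|\le C(N+d)$. Since $K$ is the Gram matrix of Lipschitz functions of the rows of $Z$, the map $Z\mapsto J$ is $C\ell$-Lipschitz on $\mathcal E$ for the Frobenius norms. Extend it by Kirszbraun's theorem and project onto the convex set $\mathcal K$. This gives a globally $C\ell$-Lipschitz map $\tilde J$ with values in $\mathcal K$ that equals $J$ on $\mathcal E$.

Define $\Gamma(A,B)=\Lambda(A+B)-\Lambda(A)-\Lambda(B)$, so that $\mathsf E_0(g_Ag_B)=e^{\Gamma(A,B)}$.

**Lemma A.2.** *The total variation distance between the laws of $U$ under $\mathbb P_0$ and $\mathbb P_1$ tends to zero. Also, for every $t>0$, $\sup_{B\in2\mathcal K}\mathbb E_0e^{t|\Gamma(\tilde J,B)|}\to1$.*

**Proof.** All estimates are uniform in $B\in2\mathcal K$. Put
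$$R_B=\tfrac\tau2\operatorname{tr}K+\Lambda(\tilde J+B)-\Lambda(B)-d\log c_\tau.$$
On $\mathcal E$, we have $e^{R_B}=\mathsf E_BL(\varepsilon,U)$. By (4), $\log\mathbb E_0L^2\le Cd(N\tau)^2=o(N)$ for each $\varepsilon$. The Cauchy–Schwarz inequality gives $\mathbb E_0(L;\mathcal E^c)\to0$, and hence $\mathbb E_0(e^{R_B};\mathcal E)\to1$.

By (2), $|\nabla\Lambda|\le1+C\beta\sqrt N$ on $3\mathcal K$. So $\Lambda(\tilde J+B)$ is a $C(\ell+\beta^2)$-Lipschitz function of $Z$. The term $\tau\operatorname{tr}K$ is a sum of $Nd$ independent variables of sub-exponential norm $O(\tau)$, and $\tau^2Nd\to0$. Therefore $\mathbb E_0e^{t|R_B-\mathbb E_0R_B|}\to1$ for every $t$.

Together, these facts force $\mathbb E_0R_B\to0$, and so $\mathbb E_0e^{t|R_B|}\to1$. The case $B=0$ gives the first claim. The second follows from $\Gamma(\tilde J,B)=R_B-R_0$. ∎

The next lemma is the main step. It shows that arbitrary templates can do no better than quadratic ones.

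**Lemma A.3.** *Suppose that there are events $\mathcal E'\subset\mathcal E$ with $\mathbb P_0(\mathcal E')\to1$, and a constant $\theta'>0$, such that*
$$e^H\sup_{A\in\mathbb H,\,|A|=1}\mathbb P_0\big(\langle A,J\rangle>\sqrt2\,\theta',\ \mathcal E'\big)\to0.$$
*Then every test of description length $H$ has average power at most $\Phi(\theta'-z_\alpha)+o(1)$.*

**Proof.** By Lemma A.2, the average power is at most $\mathbb E_0\max_\omega\mathsf E_J\omega+o(1)$, where the maximum is over the list of templates. Suppose that the conclusion fails. Then, along a subsequence, there are a constant $p>\Phi(\theta'-z_\alpha)$ and templates $\omega$ such that
$$\mathcal B=\mathcal E'\cap\{\mathsf E_J\omega>p\}\qquad\text{satisfies}\qquad\mathbb P_0(\mathcal B)\ge ce^{-H}.$$

*Step 1: a coupling.* By the transportation inequality of Talagrand (1996), we can couple $Z\sim\mathbb P_0(\cdot\mid\mathcal B)$ and $Z_0\sim\mathbb P_0$ with $\mathbb E|Z-Z_0|^2\le2\log\{1/\mathbb P_0(\mathcal B)\}$. Write $J=\tilde J(Z)$, $J_0=\tilde J(Z_0)$ and $\Delta=J-J_0$. By (5), there is a constant $R$ such that $|\Delta|\le R$ with probability at least $1/2$. Condition on this event.

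*Step 2: making the covariance small.* We use an increment argument of the kind used by Frieze and Kannan (1999). Fix $\eta>0$, and write $\bar\Delta=\mathbb E\Delta$. Suppose that the covariance operator of $\Delta$ has an eigenvalue $\lambda>\eta$. Take a corresponding unit eigenvector $V$ with $\langle V,\bar\Delta\rangle\ge0$, and multiply the joint law by
$$1+\langle V,\Delta-\bar\Delta\rangle/(2R)\in[0,2].$$
This adds $\lambda V/(2R)$ to $\bar\Delta$, so $|\bar\Delta|^2$ increases by at least $\eta^2/(4R^2)$. As $|\bar\Delta|\le R$, the procedure stops within $4R^4/\eta^2$ steps.

We now have $\operatorname{Cov}(\Delta)\preceq\eta I$ and $Z\in\mathcal B$. The laws of $Z$ and $Z_0$ are bounded by $C_\eta e^H\mathbb P_0$ and $C_\eta\mathbb P_0$, respectively.

*Step 3: the size of $\bar\Delta$.* Let $A\in\mathbb H$ be non-random with $|A|=1$. By hypothesis, $\langle A,J\rangle\le\sqrt2\theta'$ with probability tending to one. Under $\mathbb P_0$, the variable $\tau\langle A,K\rangle$ has mean zero and variance $2\tau^2\sigma^2d\to0$. Hence $\langle A,J_0\rangle\to0$ in probability. Taking $A$ parallel to $\bar\Delta$ and using $|\Delta|\le R$, we get
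$$|\bar\Delta|\le\sqrt2\,\theta'+o(1).$$

*Step 4: comparing $\mathbb Eg_J$ with $g_{\bar\Delta}$.* Let primes denote an independent copy. By (2),
$$\begin{aligned}&\Gamma(J,J')-\Gamma(J_0,J')-\Gamma(J,J_0')+\Gamma(J_0,J_0')\\&\qquad=\int_0^1\!\!\int_0^1\mathsf{Cov}_{J_0+J_0'+s\Delta+t\Delta'}(q_\Delta,q_{\Delta'})\,ds\,dt=\tfrac12\langle\Delta,\Delta'\rangle+o(1).\end{aligned}$$
In each of the last three terms on the left, one argument is $J_0$ or $J_0'$, and the other argument is independent of it. Lemma A.2 and the bound on the law of $Z_0$ give $\mathbb Ee^{3|\Gamma|}\to1$ for each of these terms.

The same identity holds with $(J',J_0')$, or both pairs, replaced by $(\bar\Delta,0)$. By Hölder's inequality,
$$\mathsf E_0(\mathbb Eg_J-g_{\bar\Delta})^2=\mathbb Ee^{\langle\Delta,\Delta'\rangle/2}-2\,\mathbb Ee^{\langle\Delta,\bar\Delta\rangle/2}+e^{|\bar\Delta|^2/2}+o(1).$$
By Step 2, this is at most $C\sqrt\eta+o(1)$, where $C$ depends only on $R$. Since $Z\in\mathcal B$,
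$$p\le\mathsf E_{\bar\Delta}\,\omega+C\eta^{1/4}+o(1).$$

Along a further subsequence, $|\bar\Delta|/\sqrt2\to s\le\theta'$. By (3), $\log g_{\bar\Delta}$ converges in law to $\mathcal N(-s^2/2,s^2)$ under the uniform distribution on $\Omega$. The Neyman–Pearson lemma gives $\mathsf E_{\bar\Delta}\omega\le\Phi(s-z_\alpha)+o(1)$. For small $\eta$, this is a contradiction. ∎

A *copy* of a matrix is obtained by applying the same permutation to its rows and columns.

**Lemma A.4.** *Let $H=N\log N$, and let $A_0\in\mathbb H$ be non-random with $|A_0|=1$ and $\|A_0\|\to0$. Let $\hat A$ be a copy of $A_0$ selected without the labels. Then the level $\alpha$ rank test that rejects for large $q_{\hat A}$ has average power*
$$\mathbb E_0\,\Phi\big(\langle\hat A,J\rangle/\sqrt2-z_\alpha\big)+o(1).$$

**Proof.** For a copy $A$, put $f_A(J)=\mathsf E_Jq_A-\langle A,J\rangle/2$ and $b_A=\mathbb E_0f_A(\tilde J)$. By (2), $f_A$ is $o(1)$-Lipschitz on $\mathcal K$. Gaussian concentration and (5) give
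$$\mathbb E_0\max_A|f_A(\tilde J)-b_A|\le o(\ell)\sqrt{\log N!}\to0.$$

Take any non-random sequence of copies. Under $\mathbb P_1$, the variable $\mathsf E_Jq_A=\mathbb E_1(q_A\mid U)$ has mean $o(1)$ and bounded second moment. By Lemma A.2, it equals $b_A+o_P(1)$. Therefore $\max_A|b_A|\to0$.

It follows that $\mathsf E_Jq_{\hat A}=\langle\hat A,J\rangle/2+o_P(1)$. By (3), the cut-off tends to $z_\alpha/\sqrt2$, and $q_{\hat A}$ is conditionally asymptotically normal with variance $1/2$. Another application of Lemma A.2 gives the formula. ∎

### Proofs for Section 3

By the *normal model* we mean $P=\mathcal N(0,1)$ and $\phi(x)=x$. There $K=UU^\top$ and $\sigma=1$.

**Lemma A.5.** *If $A\in\mathbb H$ and $|A|^2=o(d)$, then*
$$\log\mathbb E_0e^{\langle A,W\rangle/2}=\{1+o(1)\}\,|A|^2/4.$$
*In the normal model, this holds for every symmetric $A$ with $\|A\|^2=o(d)$.*

**Proof.** Let $B\in\mathbb H$ with $|B|=1$. Put $\phi_i=\phi(U_i^{(1)})$ and $\zeta=\sum_{i,j}B_{ij}\langle\phi_i,\phi_j\rangle$. This variable has mean zero and variance $2\sigma^2$. Decoupling (Vershynin, 2018, Section 6.1) and (A2) give
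$$\mathbb E_0e^{t\zeta}\le\mathbb E_0\exp\Big(Ct^2\sum_i\Big\|\sum_jB_{ij}\phi_j\Big\|^2\Big).$$
By Jensen's inequality with weights $\sum_jB_{ij}^2$, and by (4), this is at most 2 for $|t|\le c$. Hence $\log\mathbb E_0e^{t\zeta}=\sigma^2t^2\{1+O(t)\}$ uniformly in $B$. Take $B=A/|A|$ and $t=|A|/(2\sigma\sqrt d)$, and add over the $d$ columns.

In the normal model, the log moment generating function equals $-\frac d2\sum_j\{\log(1-a_j/\sqrt d)+a_j/\sqrt d\}$, where the $a_j$ are the eigenvalues of $A$. ∎

**Proof of Theorem 3.1.** For $|A|=1$, Lemma A.5 and Chernoff's bound give
$$\mathbb P_0\{\langle A,W\rangle>2(1+\delta)\sqrt H\}\le\exp\{-(1+\delta)^2H+o(H)\}.$$
Since $\langle A,J\rangle=\tau\sigma\sqrt d\,\langle A,W\rangle$, Lemma A.3 applies with every $\theta'>\theta$. Lemma 3.1 converts the bound on the average power into the stated bound. ∎

For a set $E$ of edges on $\{1,\ldots,N\}$, write $W(E)=\sum_{\{i,j\}\in E}W_{ij}$.

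**Lemma A.6.** *Suppose that $d/(N\log N)\to\infty$, or that the model is normal and $d/\log N\to\infty$. Then the SHP $\hat E$ satisfies $W(\hat E)=\{1+o_P(1)\}N\sqrt{2\log N}$ under $\mathbb P_0$.*

**Proof.** Put $b=\sqrt{2\log N}$ and $H=N\log N$. Let $W^*$ be the maximum of $W(E)$ over Hamiltonian paths.

By Bernstein's inequality, $\max_{i,j}|W_{ij}|=O_P(b)$. By (A3), there are constants $h_0$ and $h_1>0$ such that, uniformly in $i\ne j$,
$$\rho(U_i,U_j)=h_0+h_1d^{-1/2}\{W_{ii}+W_{jj}-2W_{ij}+o_P(b)\}.$$
All but two vertices of a Hamiltonian path have degree two. So the diagonal terms contribute the same amount to every path, up to the two end terms. Hence $W(\hat E)=W^*-o_P(Nb)$.

Lemma A.5 applies to weights of size $O(b)$ on any graph of maximum degree four. In particular, a union bound gives $W^*\le\{1+o_P(1)\}Nb$.

For the lower bound, fix $\delta\in(0,1)$. For a path $E$, let $\mathcal T_E$ be the event that
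$$\big|W(E_1)-b|E_1|\big|\le\delta Nb\qquad\text{for all }E_1\subset E.$$
Tilt $\mathbb P_0$ by $e^{bW(E)}$. By Lemma A.5, each of these inequalities fails with tilted probability at most $e^{-\delta^2H+o(H)}$. There are fewer than $2^N$ of them, so $\mathcal T_E$ has tilted probability tending to one. Undoing the tilt gives
$$\mathbb P_0(\mathcal T_E)\ge e^{-H-2\delta H-o(H)}.$$

Suppose that two paths $E$ and $E'$ share $j$ edges. On $\mathcal T_E\cap\mathcal T_{E'}$, we have $W(E\cup E')\ge b(2N-2-j)-2\delta Nb$. So
$$\mathbb P_0(\mathcal T_E\cap\mathcal T_{E'})\le N^{-(2N-j)}e^{4\delta H+o(H)}.$$
Given $E$, there are at most $4^NN^{N-j}$ such paths $E'$: choose the shared edges, and then order and orient the $N-j$ segments. Thus the number $X$ of paths for which $\mathcal T_E$ occurs satisfies
$$\mathbb P_0(X>0)\ge(\mathbb E_0X)^2/\mathbb E_0X^2\ge e^{-8\delta H-o(H)}.$$

The adjacency matrix of a path has operator norm at most two. So $W^*$ is a $C\sqrt N$-Lipschitz function of $Z$ on the event $\{\operatorname{tr}K\le CNd\}$. For large $C$, this event fails with probability at most $e^{-Nd}$, which is negligible compared with $e^{-8\delta H}$. Apply (1) to a Lipschitz extension of $W^*$. This gives $W^*\ge(1-C\sqrt\delta)Nb$ with probability tending to one. ∎

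**Proof of Theorem 3.2.** Let $\hat A$ be the adjacency matrix of the SHP divided by $\sqrt{2(N-1)}$. The number of runs is a decreasing affine function of $q_{\hat A}$. By Lemma A.6,
$$\langle\hat A,J\rangle/\sqrt2=\{1+o_P(1)\}\,\tau\sigma\sqrt{2dN\log N}.\tag{6}$$
The result follows from Lemmas A.4 and 3.1. ∎

### Proofs for Section 4

We work in the normal model with $H=N\log N$. In Lemmas A.7–A.9, $y$ is finite.

Put $S=UU^\top/N$. Under $\mathbb P_0$, its spectral distribution converges to the Marchenko–Pastur law $\nu$ with mean and variance $y$, and $\|S\|\to\lambda_+=(1+\sqrt y)^2$ (Bai and Silverstein, 2010). For $y=0$, $\nu$ is the point mass at zero.

Put $z(u)=1+y+u+y/u$ for $u\le\sqrt y$, and $z(u)=\lambda_+$ for $u>\sqrt y$. For $u\le\sqrt y$, the Stieltjes transform of $\nu$ satisfies $\int\{z(u)-\lambda\}^{-1}d\nu=u/(y+u)$. Integrating in $u$, we obtain
$$\int\log\frac{z(u)-\lambda}{z(u)-y-u}\,d\nu(\lambda)=I_y(u),\qquad0<u<1+2\sqrt y.\tag{7}$$
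This is the rate function associated with rank one spherical integrals (Guionnet and Maïda, 2005). We need a bound that is uniform over matrices of every rank.

**Lemma A.7.** *For every $\kappa'>\kappa(y)$, there are events $\mathcal E'\subset\mathcal E$ with $\mathbb P_0(\mathcal E')\to1$ such that*
$$\mathbb E_0\big(e^{s\langle A,S\rangle};\mathcal E'\big)\le\exp\{\kappa's^2/(2N)+o(H)\},$$
*uniformly for $A\in\mathbb H$ with $|A|=1$ and $0\le s\le CN\sqrt{\log N}$.*

**Proof.** Call a symmetric matrix $D$ *$\eta$-regular* if its spectrum lies in $[0,\lambda_++\eta]$ and its spectral distribution is within Wasserstein distance $\eta$ of $\nu$. Write $\bar D$ for its mean eigenvalue. Note that $\kappa(y)\ge2y$, by letting $u\to0$.

*Step 1: one direction.* We claim the following for small $\eta$. If $D$ is $3\eta$-regular of order $N'$ and $v$ is uniform on the unit sphere, then
$$\mathbb P(v^\top Dv-\bar D\ge u)\le e^{-N'u^2/(2\kappa')}\qquad\text{for all }u>0.\tag{8}$$
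For positive definite $B$, polar coordinates give $\mathbb E(v^\top Bv)^{-N'/2}=(\det B)^{-1/2}$. Take $B=zI-D$. By Markov's inequality, the probability in (8) is at most $e^{-N'I/2}$, where
$$I=\frac1{N'}\log\det(zI-D)-\log(z-\bar D-u).$$

For small $u$, take $z=\bar D+\kappa'/(2u)$. A Taylor expansion gives
$$I\ge\frac{2u^2}{\kappa'}\Big(1-\frac y{\kappa'}-C\eta-Cu\Big).$$
Since $y/\kappa'<1/2$, this proves (8) for $u$ up to some $u_0>0$.

Choose $u_1<1+2\sqrt y$ with $I_y(u_1)\ge1+(\lambda_++1)^2/\kappa'$. For $u_0\le u\le u_1$, take $z=z(u)+\sqrt\eta$. By (7), $I\ge I_y(u)-C\sqrt\eta\ge u^2/\kappa'$. For $u_1<u\le\lambda_++1$, use the bound $I\ge I_y(u_1)-C\sqrt\eta$ obtained at $u_1$. For larger $u$, the probability is zero.

*Step 2: negative and small eigenvalues of $A$.* Let $\mathcal E'$ be the part of $\mathcal E$ on which $S$ is $\eta$-regular and $|\bar S-d/N|\le N^{-1/2}$. This event and $\mathbb P_0$ are rotation invariant. So we may diagonalize $A$ and write
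$$\langle A,S\rangle=\sum_ja_j(S_{jj}-d/N).$$
At most $\log^2N$ indices have $|a_j|>1/\log N$.

For each $j$ with $a_j\le1/\log N$, the factor $\exp\{sa_j(S_{jj}-d/N)\}$ has mean at most $\exp\{(y+o(1))s^2a_j^2/N\}$.Tilting by this factor multiplies row $j$ of a standard normal matrix $U'$ by $(1-2sa_j/N)^{-1/2}$. Perform all these tilts.

Delete the rows of $U'$ with $a_j<-1/\log N$, and let $S'$ be the Gram matrix of the remaining rows divided by $N$. The multipliers of these rows are $1+o(1)$. By interlacing, $\mathcal E'$ therefore implies that $S'$ is $2\eta$-regular. Since $\sum|a_j|\le\sqrt N$, it also implies that $|\bar S'-d/N|\le N^{-1/3}$.

*Step 3: the remaining eigenvalues.* For $a_j>1/\log N$, we have $S_{jj}=S'_{jj}=v_j^\top Dv_j$. Here $D$ is the diagonal matrix of eigenvalues of $S'$, and the $v_j$ are columns of an independent Haar orthogonal matrix.

Reveal these vectors one at a time. Each is uniform on the unit sphere of the orthogonal complement of its predecessors. The compression of $D$ to that subspace is $3\eta$-regular, with mean eigenvalue $d/N+O(N^{-1/3})$. Integrating (8), the conditional mean of the $j$th factor is at most
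$$N\exp\big\{(\kappa'+o(1))s^2a_j^2/(2N)+CsN^{-1/3}\big\}.$$
There are at most $\log^2N$ such factors. Multiplying all the bounds and using $y\le\kappa'/2$ proves the lemma. ∎

To attain this bound, we use a random codebook with importance sampling (see Cuff, 2013), together with predictive quantization (see Zamir et al., 2008).

**Lemma A.8.** *Fix $s>0$. As $k\to\infty$, there are sets $\mathcal C_s\subset\mathbb R^k$ with $\log|\mathcal C_s|\le\frac k2\log(1+s)+o(k)$ that have the following property. For each $m$ with $|m|^2\le sk$, there is a random vector $e$ with $\mathbb Ee=0$ and $\mathbb Eee^\top=I$ such that, surely and uniformly in $m$,*
$$|e|^2=k+o(k)\qquad\text{and}\qquad\operatorname{dist}(m+e,\mathcal C_s)\le1/k.$$

**Proof.** Draw $M=\lceil(1+s)^{k/2}e^{2k^{2/3}}\rceil$ independent points from $\mathcal N_k(0,(1+s)I)$. Take a $k^{-2}$-net of the ball $|m|^2\le sk$ with $e^{O(k\log k)}$ points. For $m$ in the net, consider the set of $a$ with
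$$\big||a-m|^2-k\big|\le k^{2/3},\qquad|a|^2\le(1+s)(k+k^{2/3}).$$
It has $\mathcal N_k(m,I)$-probability at least $1-Ce^{-ck^{1/3}}$.

Give each sampled point in this set a weight equal to $1/M$ times the density ratio of $\mathcal N_k(m,I)$ to $\mathcal N_k(0,(1+s)I)$. Give the other points weight zero. Each weight is at most $e^{-k^{2/3}}$.

Consider a monomial of degree at most two in $a-m$. By Bernstein's inequality, its weighted sum is within $2k^{-5}$ of its standard normal moment, except with probability $2\exp(-ck^{-12}e^{k^{2/3}})$. So some realization $\mathcal C_s$ has this property for all these monomials and all net points.

For this realization, draw $a$ according to the normalized weights. Its mean and covariance matrix are within $O(k^{-4})$ of $m$ and $I$. Let $e$ be the standardized version of $a$, so that $|m+e-a|=O(k^{-3})$. For a general $m$, use the nearest net point. ∎

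**Lemma A.9.** *Suppose that $d/\log N\to\infty$, and let $0<\kappa'<\kappa(y)$. There are non-random $A_0\in\mathbb H$ with $|A_0|=1$ and $\|A_0\|\to0$ such that, under $\mathbb P_0$,*
$$\max_{A\text{ a copy of }A_0}\langle A,J\rangle\ge\tau N\sqrt{2\kappa'\log N}-o_P(1).$$

**Proof.** Choose $u$ with $u^2/I_y(u)>\kappa'$, and write $\iota=I_y(u)$. Fix a small $\delta>0$. We first assume that $y>0$.

*Step 1: a target covariance matrix.* There is a continuous function $f$, bounded between positive constants, such that
$$\int f\,d\nu=1,\qquad\int(\lambda-y)f\,d\nu\ge u-\delta,\qquad-\int\log f\,d\nu\le\iota+\delta.$$
To see this, consider $\{z(u)-y-u\}/\{z(u)-\lambda\}$ on the support of $\nu$, and use (7). If $u<\sqrt y$, this function works directly. If $u\ge\sqrt y$, its integral is at most one. Truncate it at a high level and add the missing mass near $\lambda_+$.

Put $\Sigma=f(S)$. For a large fixed integer $L$, put $k=\lfloor2\log N/\{L(\iota+5\delta)\}\rfloor$.

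*Step 2: constructing scores.* Given $S$, we construct $L$ independent blocks of $k$ columns each. For one block, put the rows in a uniformly random order $\prec$. Let $\Sigma=BB^\top$ be the Cholesky factorization in this order. Define
$$R_i=\log(\Sigma_{ii}/B_{ii}^2),\qquad\log(1+s_i)=\delta\lceil R_i/\delta\rceil+\delta.$$
The $R_i$ are non-negative and bounded, so the $s_i$ take finitely many values.

Proceeding in the order $\prec$, put $m_i=\sum_{j\prec i}B_{ij}e_j/B_{ii}$. If $|m_i|^2\le s_ik$, draw $e_i$ from Lemma A.8. Otherwise, draw $e_i$ uniformly from the sphere of radius $\sqrt k$, and flag row $i$. Row $i$ of the block is $B_{ii}(m_i+e_i)$.

Let $V$ be the $N\times Lk$ matrix formed by the blocks. We also flag row $i$ if the sum of its $L$ values of $R_i$ exceeds $L(\iota+2\delta)$.

*Step 3: moments.* Within a block, the $e_i$ are martingale differences with conditional covariance $I$. Let $E$ be the matrix with these rows. For any symmetric $M$ determined by $S$ and the order, expanding into martingale differences gives
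$$\mathbb E\big|E^\top ME-(\operatorname{tr}M)I\big|^2\le Ck^2|M|^2.$$
For two different blocks $V_1$ and $V_2$, we have $\mathbb E|V_1^\top V_2|^2=k^2\operatorname{tr}\Sigma^2$. These expectations are conditional on $S$ and the orders. Also, $\max_i|S_{ii}-y|=o_P(1)$. Consequently,
$$\|V^\top V/N-I\|=o_P(1),\qquad\operatorname{tr}(V^\top S^\circ V)\ge LkN\{u-\delta-o_P(1)\}.\tag{9}$$

Similarly, for fixed coefficients $b_j$, the variable $|\sum_jb_je_j|^2$ equals $\{k+o(k)\}|b|^2$ plus a centered term of variance at most $4k|b|^4$. So $|m_i|^2/k=e^{R_i}-1+o_P(1)$, and a flag of the first kind has probability $o(1)$. The same bound shows that each row of $V$ has fourth moment at most $C(Lk)^2$.

*Step 4: flags of the second kind.* Let $\bar R_i$ be the mean of $R_i$ over the random order. We have
$$B_{ii}^2=\min\{x^\top\Sigma x:\ x_i=1,\ x_j=0\text{ for }j\succ i\}.$$
Hence, given the eigenvalues of $S$, $\bar R_i$ is a $C$-Lipschitz function of the Haar matrix of eigenvectors. A $C$-Lipschitz function on $SO(N)$ has variance $O(1/N)$ (Ledoux, 2001). The conditional means of the $\bar R_i$ are equal by symmetry. Moreover, for every order,
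$$\frac1N\sum_iR_i\le\log\frac{\operatorname{tr}\Sigma}N-\frac1N\log\det\Sigma\le\iota+\delta+o_P(1).$$
Thus $\bar R_i\le\iota+\delta+o_P(1)$. By Chebyshev's inequality for the $L$ independent orders, row $i$ is flagged with probability at most $C/L+o(1)$, where $C$ does not depend on $L$.

By the fourth moment bound, we can now choose $L$ so that the flagged rows have total squared norm at most $\delta^2LkN$ with probability at least $1/2$.

*Step 5: rounding.* Form $Q$ from $V$ as follows. Replace each flagged row by zero. In every block of every other row, round $m_i+e_i$ to $\mathcal C_{s_i}$ and $B_{ii}$ to a multiple of $k^{-2}$. This moves the row by $O(1/k)$.

The rows of $Q$ lie in a non-random set of size at most
$$\exp\{Lk(\iota+4\delta)/2+o(k)\}\le N,$$
and they have squared norms $O(k)$. By (9), with probability at least $1/3$, the event $\mathcal E$ occurs and
$$\|Q\|^2\le N\{1+o(1)\},\qquad|Q|^2\ge LkN/2,\qquad\operatorname{tr}(Q^\top S^\circ Q)\ge LkN(u-C_y\delta).$$
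Here $C_y$ depends only on $y$. On this event, $A=(QQ^\top)^\circ/|(QQ^\top)^\circ|$ satisfies $\|A\|\le C/\sqrt k$. If $\delta$ was chosen small enough, it also satisfies
$$\langle A,S\rangle\ge\{1-o(1)\}\sqrt{Lk}\,(u-C_y\delta)\ge\sqrt{2\kappa'\log N}.$$

If $y=0$, take $L=1$, and let $U_{[k]}$ consist of the first $k$ columns of $U$. Let $m_i$ be $\sqrt{u/(1-u)}$ times row $i$ of $U_{[k]}$, and put $R_i=-\log(1-u)=\iota$. Draw the $e_i$ as before, and put $V=\sqrt u\,U_{[k]}+\sqrt{1-u}\,E$. Then (9) holds, because
$$\operatorname{tr}(V^\top SV)\ge|U_{[k]}^\top V|^2/N=kN\{u+o_P(1)\}.$$
Each row is flagged with probability $o(1)$, and Step 5 applies with $B_{ii}=\sqrt{1-u}$.

*Step 6: making the scores non-random.* The multiset of rows of $Q$ takes at most $\binom{2N-1}N\le4^N$ values. So one value occurs together with the event in Step 5 with probability at least $4^{-N}/3$. Let $A_0$ be a matrix corresponding to this value.

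The maximum of $\langle A,\tilde J\rangle$ over the copies of $A_0$ is $C\ell$-Lipschitz in $Z$. It is at least $\tau N\sqrt{2\kappa'\log N}$ with probability at least $4^{-N}/3$. Since $\ell\sqrt N=\beta\to0$, the lemma follows from (1) and concentration. ∎

**Proof of Theorems 4.1 and 4.2.** Put $\tau=r^2/(d+Nr^2)$. Then $\tau\sim r^2/d$, and (5) holds. Under $\Pi$, the vector $\mu$ has law $\mathcal N_d(0,(r^2/d)I)$.

*Passing to the sphere.* Under any rotation invariant prior for $\mu$, the statistic $|\sum\varepsilon_iU_i|^2/N$ is sufficient. Given $\mu$, it has the law $\chi^2_{d+2M}$, where $M$ is Poisson with mean $N\|\mu\|^2/2$. The total variation distance between $\chi_j^2$ and $\chi^2_{j+2}$ is at most $(2j)^{-1/2}$.

Hence, replacing $\Pi$ by the uniform law on $\|\mu\|=r$ changes the average power of any test by at most
$$\frac N{\sqrt{8d}}\,\mathbb E_\Pi\big|\|\mu\|^2-r^2\big|\le\frac{Nr^2}{2d}\to0.$$
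The tests that we use for attainment depend on $U$ only through $UU^\top$, so their power is constant on the sphere. It therefore suffices to compute average powers under $\Pi$.

*The upper bound for $y<\infty$.* Let $\kappa''>\kappa'>\kappa(y)$. Lemma A.7 and Chernoff's bound give
$$\mathbb P_0\big(\langle A,S\rangle>\sqrt{2\kappa''\log N},\ \mathcal E'\big)\le\exp\{-(\kappa''/\kappa')H+o(H)\}.$$
Since $\langle A,J\rangle=\tau N\langle A,S\rangle$, Lemma A.3 applies with every $\theta'>\theta$.

*The upper bound for $y=\infty$.* Put $a_0=(d/N)^{1/4}/\sqrt{\log N}$. For $|A|=1$, write $A=A_1+A_2$, where $A_1$ carries the eigenvalues of modulus greater than $a_0$. Their moduli sum to at most $1/a_0$. So, on $\mathcal E$,
$$|\langle A_1,W\rangle|\le C\sqrt N/a_0=o(\sqrt H).$$
Also, $H\|A_2\|^2\le\sqrt{Nd}=o(d)$. Lemma A.5 thus gives $\langle A_2,W\rangle$ the tail bound used in the proof of Theorem 3.1. Again, Lemma A.3 applies with every $\theta'>\theta$.

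*Attainment.* For $y<\infty$, select the copy of $A_0$ in Lemma A.9 that maximizes $\langle A,UU^\top\rangle$. Apply Lemma A.4 and let $\kappa'\uparrow\kappa(y)$.

For every $y$, Lemma A.4 and (6) show that the run test has limiting power $\Phi(\theta\sqrt{e(y)}-z_\alpha)$. This gives attainment for $y=\infty$ and the first assertion of Theorem 4.2.

*The values of $e(y)$.* Clearly $e(0)=0$. For $0<y<\infty$ and $u\le\sqrt y$, we have $I_y(u)<u^2/(2y)$, and so $e(y)<1$.

For $y=1$, the function $I_1(u)-u^2/4$ vanishes at $u=0$ and at $u=2$. Its derivative is $u(1-u)/\{2(1+u)\}$ on $(0,1)$ and $(u-1)(u-2)/\{2(3-u)\}$ on $(1,3)$. It is therefore non-negative, which gives $\kappa(1)=4$ and $e(1)=1/2$. ∎
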